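# Sharp minimax risk for general additive functional estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of $\sum_iF(\theta_i)$ when an $s$-sparse vector $\theta\in[-M,M]^d$ is observed in standard Gaussian noise. Collier and Comminges (2019) found the order of the minimax risk for $s\gtrsim\sqrt d$ and $M=\sqrt{\log d}$, under four assumptions on $F$. We determine this risk within a factor $25/4$ for every $F$, $s$, $d$ and $M\le\infty$. When $s^2/d$ is large, we also remove the multiplicative constant. Up to a small remainder, the root of the risk is $s$ times an error of best polynomial approximation after a change of variable, with a degree known up to a factor $1+o(1)$. The degree and the change of variable come from a planar obstacle problem that does not involve $F$. For instance, the risk for the $\ell_1$ norm is asymptotic to $\beta_1^2d^2/\log d$ on $\mathbb R^d$, and to $\frac\pi4\beta_1^2s^2/\log(s^2/d)$ when $\sqrt d\ll s=d^{1/2+o(1)}$, where $\beta_1$ is Bernstein's constant.

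**Keywords:** minimax estimation, additive functional, sparsity, exact constants, obstacle problem

## 1. Introduction

The difficulty of estimating a nonsmooth functional is often governed by approximation theory. This was discovered for $L_r$ norms of a regression function by Lepski, Nemirovski and Spokoiny (1999). It was later used for the $\ell_1$ norm of a normal mean (Cai and Low, 2011) and for the entropy of a discrete distribution (Jiao et al., 2015; Wu and Yang, 2016).

We consider additive functionals in the Gaussian mean model:
$$\mathbf F(\theta)=\sum_{i=1}^dF(\theta_i),\qquad Y_i=\theta_i+\xi_i,\quad \xi_i\overset{iid}{\sim}\mathcal N(0,1).$$
For an integer $1\le s\le d$ and $0<M\le\infty$, put $I=\{t\in\mathbb R:|t|\le M\}$ and $\Theta=\{\theta\in I^d:\|\theta\|_0\le s\}$. The minimax risk is
$$R(F)=\inf_T\sup_{\theta\in\Theta}\mathbf E_\theta\big(T-\mathbf F(\theta)\big)^2 .$$
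Its order for $F(t)=t$, $t^2$ and $|t|^\gamma$ was studied by Collier, Comminges and Tsybakov (2017, 2020).

Let $\delta_{K,M}$ be the uniform distance on $[-M,M]$ from $F$ to the polynomials of degree at most $K$. The main result of Collier and Comminges (2019, Theorem 5) is that, for $M=\sqrt{\log d}$ and $s^2\ge Cd$,
$$R(F)\asymp s^2\max_{s\le k\le d}\delta^2_{\log(s^2/k),\sqrt{\log(s^2/k)}} .\tag{1}$$
They assume continuity (A0′), a bound on the growth of $F$ (A1), a lower bound on $\delta_{M^2,M}$ (A2), and a doubling condition on $\delta_{K,M}$ in both arguments (A3).

We improve (1) in two ways.

- **No assumptions.** Theorem 2 gives $R(F)$ within a factor $25/4$ for every function $F$, every sparsity and every $M$.
- **Exact constants.** Theorem 3 replaces (1) by two bounds with leading constant one, in which the degrees of approximation agree up to a factor $1+o(1)$. Theorems 4 and 5 make them explicit. In particular, we obtain the exact asymptotic risk for $|t|^\gamma$ in the whole range $s^2/d\to\infty$.

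The same estimator attains all these bounds. It uses neither sample duplication nor thresholding.

The closest general result is that of Polyanskiy and Wu (2019), who bound $\sqrt{R(F)}$ on both sides by a $\chi^2$-modulus of continuity. Their lower bound loses a constant factor and an additive term of order $\sqrt d\,\sup_I|F|$. The modulus itself can be of the wrong order: for $F(t)=t$ and $s=d$ it gives at least $dM^2$, whereas $R(F)\le d$.

To our knowledge, exact constants for nonsmooth $F$ were available only for fixed $M$ and without sparsity. See Cai and Low (2011) for $|t|$, and Yan, Li and Liu (2026) for more general $F$ in a regression model. For the $\ell_1$ norm on $\mathbb R^d$, Cai and Low proved the lower bound $(\frac4{9e^2}+o(1))\beta_1^2d^2/\log d$ and an upper bound of the same order. We show that the correct factor is $1$.

Several tools are borrowed. Unbiased estimation of an approximant by Hermite polynomials follows Cai and Low. The use of convex duality follows Juditsky and Nemirovski (2009) and Polyanskiy and Wu, and we combine it with the projection inequality of Hájek (1968). The space of entire functions below is that of Bargmann (1961). Subharmonic envelopes and their use with the estimate of Hörmander (1965) are standard for weighted polynomials and Bergman kernels (Saff and Totik, 1997; Hedenmalm and Wennman, 2018).

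### Organization of the paper

Section 2 introduces the approximation problem and the estimator. Section 3 contains the matching lower bounds and the explicit constants. The theorems are proved in Section 4, using lemmas gathered in Section 5.

## 2. Upper bounds

### 2.1 Polynomial approximation after a change of variable

We write $z=x+iy$, $\rho(z)=\operatorname{dist}(z,I)$ and $\|f\|_I=\sup_I|f|$. For $0<a\le b$, define
$$Q(z)=\tfrac12\min\big\{a+|z|^2,\ b+\rho(z)^2\big\}.$$
Unless other values are specified,
$$a=\log(s^2/d),\qquad b=\log s .$$
Let $\mathcal U$ be the set of subharmonic functions $u$ on $\mathbb C$ such that $u\le Q$ on $\mathbb C$ and $u\le0$ on $I$. Put
$$U=\sup_{u\in\mathcal U}u,\qquad \omega(t)=\lim_{y\downarrow0}\frac{U(t+iy)}y\quad(|t|<M),\qquad \varphi(t)=\int_0^t\omega,\qquad\omega_0=\omega(0).$$
Lemma 9 shows that these are well defined and that $\omega>0$.

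If $M<\infty$, set
$$K=\frac1\pi\int_{-M}^M\omega,\qquad \psi=\sin(\varphi/K).$$
Thus $\psi$ is an increasing bijection from $I$ onto $[-1,1]$. For $\lambda>0$, let $\mathcal G_\lambda$ be the set of functions $P\circ\psi$, where $P$ is a real polynomial of degree at most $\lambda K$.

If $M=\infty$, let $\mathcal G_\lambda$ be the set of functions $P\circ\varphi$, where $P$ is entire, of exponential type at most $\lambda$, and real and bounded on $\mathbb R$. In both cases,
$$D_\lambda(F)=\inf_{G\in\mathcal G_\lambda}\|F-G\|_I .$$

The definition gives the scaling relation
$$U_{a,b,M}(z)=a\,U_{1,\,b/a,\,M/\sqrt a}(z/\sqrt a).\tag{2}$$
For example, if $s=d^\alpha$ with $\alpha>1/2$ and $M=\sqrt{\log d}$, then $K/\log d$ and the map $t\mapsto\psi(Mt)$ depend only on $\alpha$.

### 2.2 Definition of the estimator and risk bound

Let $\mathcal H$ be the space of entire functions $h(z)=\sum_kc_kz^k$ with real coefficients and $\sum_kk!\,c_k^2<\infty$. With $H_k$ the monic Hermite polynomials for $\mathcal N(0,1)$, put
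$$\hat h=\sum_{k\ge0}c_kH_k,\qquad V_t(h)=\sum_{k\ge1}\frac{h^{(k)}(t)^2}{k!}.$$
By Lemma 7, $\hat h(t+\xi_1)$ has mean $h(t)$ and variance $V_t(h)$. Consider the convex problem
$$\Psi(F)=\inf_{h\in\mathcal H}\Big\{s^2\|F-h\|_I^2+(d-s)V_0(h)+s\sup_{t\in I}V_t(h)\Big\}.\tag{3}$$
Given a minimizer $h$, our estimator is
$$\hat{\mathbf F}=\sum_{i=1}^d\hat h(Y_i)+(d-s)\big(F(0)-h(0)\big).$$
The two parts of the obstacle $Q$ correspond to the two variance terms in (3). These reach the order $s^2$ when $V_0(h)\approx e^a$ or $V_t(h)\approx e^b$.

**Theorem 1.** *Let $F:I\to\mathbb R$ be any function.*

*(i) If $\Psi(F)<\infty$, then (3) has a minimizer and $\sup_{\theta\in\Theta}\mathbf E_\theta(\hat{\mathbf F}-\mathbf F(\theta))^2\le\Psi(F)$.*

*(ii) Assume that $F$ is bounded, $M\ge1$ and $a\ge4$. Then, for $0<\epsilon<1$,*
$$\frac{\sqrt{\Psi(F)}}s\le D_{1-\epsilon}(F)+r_\epsilon,\qquad r_\epsilon=C\epsilon^{-2}b^3e^{-\epsilon a/8}\|F\|_I,$$
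*where $C$ is an absolute constant. This remains true if $D_{1-\epsilon}$ and $r_\epsilon$ are defined with any $b\in[a,\log s]$.*

## 3. Optimality results

The first result shows that $\hat{\mathbf F}$ is always rate optimal. It includes the zone $s\le\sqrt d$, as well as functionals that are smooth, discontinuous or rapidly growing.

**Theorem 2.** *For all $1\le s\le d$, all $0<M\le\infty$ and every $F:I\to\mathbb R$,*
$$\tfrac4{25}\Psi(F)\le R(F)\le\Psi(F).$$

Our main theorem is the sharp form of (1).

**Theorem 3.** *Assume that $F$ is bounded on $I$, $1\le M\le\infty$ and $s^2\ge e^4d$. Then, for $0<\epsilon<1$,*
$$D_{1+\epsilon}(F)-r_\epsilon\le\frac{\sqrt{R(F)}}s\le\frac{\sqrt{\Psi(F)}}s\le D_{1-\epsilon}(F)+r_\epsilon,$$
*where $r_\epsilon=C\epsilon^{-2}(\log s)^3(d/s^2)^{\epsilon/8}\|F\|_I$ and $C$ is an absolute constant.*

To compare with (1), fix a function $F$ to which (1) applies, and take $M=\sqrt{\log d}$. Iterating (A3) shows that $\delta_{1,M}$ and $1/\delta_{M^2,M}$ grow at most polynomially in $M$. The first fact gives $\|F\|_I\le(\log d)^{O(1)}$, because an affine function is controlled by its values on $[-1,1]$. The second fact and (1) give $\sqrt{R(F)}\ge s(\log d)^{-O(1)}$. Hence, if $a/\log\log d\to\infty$, the choice $\epsilon=(\log\log d/a)^{1/2}\to0$ yields
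$$(1-o(1))\,s^2D^2_{1+\epsilon}(F)\le R(F)\le(1+o(1))\,s^2D^2_{1-\epsilon}(F).$$

If the singularities of $F$ lie in a bounded set, only $\omega_0$ matters, and the condition $a/\log\log d\to\infty$ can be dropped. Let $E_\lambda(F)$ be the uniform distance on $\mathbb R$ from $F$ to the entire functions of exponential type at most $\lambda$.

**Theorem 4.** *Fix a locally bounded $F:\mathbb R\to\mathbb R$ and an integer $p\ge0$. Assume that, outside some compact interval, $F$ is infinitely differentiable and each derivative of order greater than $p$ is bounded. Let $(s,d,M)$ vary so that $a\to\infty$ and $\liminf M^2/a>0$. If $p\ge1$, assume also that $M^{4p}\le s$. Then, for all fixed $0<\epsilon<1$ and $n\ge1$,*
$$E_{(1+\epsilon)\omega_0}(F)-O(a^{-n})\le\frac{\sqrt{R(F)}}s\le\frac{\sqrt{\Psi(F)}}s\le E_{(1-\epsilon)\omega_0}(F)+O(a^{-n}).$$

By (2), the number $\kappa=\omega_0^2/a$ depends only on $b/a$ and $M^2/a$. The next theorem evaluates it in three regimes.

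**Theorem 5.** *Let $0<a\le b$ be arbitrary.*

*(i) If $M=\infty$, then $1\le\kappa\le\min(b/a,\,4/\pi)$.*

*(ii) If $b/a\to\infty$ and $M^2/a\to\infty$, the value $M=\infty$ being allowed, then $\kappa\to4/\pi$.*

*(iii) Let $M<\infty$ and put $x_\sigma=(M^2+M\sqrt{M^2+\sigma^2})^{1/2}$. There is a unique $\sigma>0$ such that*
$$a=2M\int_M^{x_\sigma}\sqrt{\frac{t^2+\sigma^2}{t^2-M^2}}\,dt-x_\sigma^2 .\tag{4}$$
*If $b-a\ge2Mx_\sigma$, then $\omega(t)=M\sqrt{(\sigma^2+t^2)/(M^2-t^2)}$, so that $\kappa=\sigma^2/a$.*

Let $\gamma>0$ not be an even integer. By dilation, $E_\lambda(|t|^\gamma)=\beta_\gamma\lambda^{-\gamma}$ with $\beta_\gamma=E_1(|t|^\gamma)$. Bernstein proved that $0<\beta_\gamma<\infty$ and that $\beta_\gamma=\lim_kk^\gamma\delta_{k,1}$ for this function (see Lubinsky, 2007). In particular $\beta_1=0.28016\ldots$. Theorem 4 with $p=\lceil\gamma\rceil-1$, Theorem 5 and the bound $\omega_0\asymp\sqrt a$ of Lemma 11 now give the following.

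**Corollary 6.** *Let $F(t)=|t|^\gamma$, $s^2/d\to\infty$ and $\liminf M^2/\log(s^2/d)>0$. If $\gamma>1$, assume that $M^{4\gamma}\le s$. Then $\hat{\mathbf F}$ is asymptotically minimax and*
$$R(F)=(1+o(1))\,\frac{\beta_\gamma^2\,s^2}{\big(\kappa\log(s^2/d)\big)^\gamma}.$$
*One may replace $\kappa$ by $1$ if $M=\infty$ and $s=d^{1-o(1)}$. One may replace it by $4/\pi$ if $M\ge\sqrt{\log d}$ and $s=d^{1/2+o(1)}$.*

So the leading constant changes with the sparsity exponent, although the form of the rate does not. Outside the regimes of Theorem 5, $\kappa$ is determined by the obstacle problem, but we have no closed formula for it. When $s^2/d$ is bounded, or when the remainders in Theorems 3 and 4 dominate, we claim only the factor $25/4$ of Theorem 2.

## 4. Proof of theorems

The letter $A$ stands for positive constants that may change between occurrences. They are absolute, except in Section 4.4. We write $B(z,r)$ for an open disc and $\nabla^2$ for the distributional Laplacian.

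### 4.1 Proof of Theorem 1

**Part (i).** Along a minimizing sequence, $h(0)$ and $V_0(h)$ are bounded. By (11) and Montel's theorem, a subsequence converges locally uniformly. Its limit is a minimizer by Fatou's lemma.

Let $S$ be a set of exactly $s$ indices containing the support of $\theta$. The bias of $\hat{\mathbf F}$ is $\sum_{i\in S}(h-F)(\theta_i)$, and its variance is $(d-s)V_0(h)+\sum_{i\in S}V_{\theta_i}(h)$. This proves (i).

**Part (ii).** We use the following theorem of Hörmander (1965). If $\Phi$ is continuous on $\mathbb C$, $\nabla^2\Phi\ge c>0$ and $fe^{-\Phi}\in L^2(\mathbb C)$, then $\bar\partial v=f$ has a solution with
$$\int|v|^2e^{-2\Phi}\le\frac Ac\int|f|^2e^{-2\Phi}.\tag{5}$$

Assume that $\|F\|_I=1$, and take any $G\in\mathcal G_{1-\epsilon}$ with $\|F-G\|_I\le1$. Let $\Omega$ be the domain of Lemma 9. By Lemma 10, $G$ is holomorphic on $\Omega$ and $|G|\le2e^{(1-\epsilon)U}$ there. We construct an entire function close to $G$.

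$1^\circ$. *Cutoff.* Choose a smooth $\zeta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,a/4]$ and to $0$ on $[a/3,\infty)$, with $|\zeta'|\le A/a$. Let $G_0=\zeta(U)G$ on $\Omega$ and $G_0=0$ elsewhere. This function is smooth, and $f=\bar\partial G_0=\zeta'(U)G\,\bar\partial U$ is supported in $\Omega\cap\{U\ge a/4\}$. Put
$$\Phi=(1-\epsilon/2)U+\epsilon\rho^2/8 .$$
Since $\nabla^2\rho^2\ge2$ and $\rho^2/2\le Q$, we have $\nabla^2\Phi\ge\epsilon/4$ and $\Phi\le(1-\epsilon/4)Q$.

For $j\in\mathbb Z$, let $f_j=f\,\mathbf 1_{j\le x<j+1}$. As $\Omega\subset\{\rho<\sqrt a/2\}$, the support of $f_j$ is covered by $A\sqrt a$ unit discs centred in $\Omega$. On the doubled discs, $0\le U\le Q\le Ab$. Caccioppoli's inequality for nonnegative subharmonic functions gives $\int_{B(z,1)}|\nabla U|^2\le A\sup_{B(z,2)}U^2$. Therefore
$$\int|f_j|^2e^{-2\Phi}\le Aa^{-2}e^{-\epsilon a/4}\sqrt a\,b^2\le Ab^2e^{-\epsilon a/4}.$$

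$2^\circ$. *Correction.* The weight $\Phi_j=\Phi-\frac\epsilon8\sqrt{1+(x-j)^2}$ satisfies $\nabla^2\Phi_j\ge\epsilon/8$, and $|\Phi_j-\Phi|\le1$ on the support of $f_j$. By (5) there is $v_j$ with $\bar\partial v_j=f_j$ and, for every $z_0=x_0+iy_0$,
$$\|v_je^{-\Phi}\|_{L^2(B(z_0,1))}\le A\epsilon^{-1/2}b\,e^{-\epsilon a/8}e^{-\epsilon|x_0-j|/8}.$$
Hence $v=\sum_jv_j$ converges locally in $L^2$, solves $\bar\partial v=f$, and satisfies
$$\sup_{z_0}\|ve^{-\Phi}\|_{L^2(B(z_0,1))}\le A\epsilon^{-3/2}b\,e^{-\epsilon a/8}.\tag{6}$$
The function $h=G_0-v$ is entire.

$3^\circ$. *Bias.* Let $t\in I$. By (15), $U<1\le a/4$ on $B(t,b^{-2})$. On this disc, $G_0=G$, $v$ is holomorphic and $\Phi\le2$. The mean value inequality and (6) give
$$\|h-G\|_I\le A\epsilon^{-3/2}b^3e^{-\epsilon a/8}.$$

$4^\circ$. *Variance.* Since $|G_0|\le2e^\Phi$, the integral of $|h|^2e^{-2\Phi}$ over any unit disc is at most $A\epsilon^{-3}b^2$. For $t\in I$,
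$$2\Phi(z)-|z-t|^2\le(1-\epsilon/4)b-\epsilon|z-t|^2/4 .$$
Summing over unit squares, we get
$$\int|h(z)|^2e^{-|z-t|^2}\le A\epsilon^{-4}b^2e^{(1-\epsilon/4)b}.$$
For $t=0$, the same argument works with $a$ in place of $b$ in the exponent.

Replace $h$ by $(h(z)+\overline{h(\bar z)})/2$, which has real coefficients and satisfies these bounds and that of $3^\circ$. By (12), and since $de^a=s^2$ and $e^a\le e^b\le s$,
$$dV_0(h)+s\sup_{t\in I}V_t(h)\le As^2\epsilon^{-4}b^2e^{-\epsilon a/4}.$$
It remains to insert $h$ in (3) and to take the infimum over $G$. ∎

### 4.2 Proof of Theorem 2

The upper bound is Theorem 1(i). For the lower bound we may assume that $R(F)<\infty$. Inserting in (3) the function given by Lemma 8 with $\eta=1/3$, we obtain $\Psi(F)\le(\frac94+1+3)R(F)$. ∎

### 4.3 Proof of Theorem 3

Only the first inequality remains to be proved. Assume that $\|F\|_I=1$, and let $h$ be given by Lemma 12 with $\eta=\frac12e^{-\epsilon a/3}$. On $\Omega$ we have $|h|\le4\eta^{-1/2}e^{a/2}$. Lemma 10(ii) with $\ell=a/2$ gives $D_{1+\epsilon}(h)\le A\eta^{-1/2}e^{-\epsilon a/2}$. Consequently
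$$D_{1+\epsilon}(F)\le\|F-h\|_I+D_{1+\epsilon}(h)\le\frac{\sqrt{R(F)}}s+Ae^{-\epsilon a/3}.\qquad∎$$

### 4.4 Proof of Theorem 4

Fix $m>0$ such that $M\ge m\sqrt a$ eventually. In this proof, constants may depend on $F,p,m,\epsilon,n$, and $a$ is large.

$1^\circ$. *Reduction to compact support.* With a smooth cutoff, write $F=F_1+F_2$. Here $F_1$ is bounded with compact support, and $F_2$ is smooth with $F_2^{(j)}$ bounded for each $j>p$.

Let $k$ be a real Schwartz function whose Fourier transform is supported in $[-1,1]$ and equals $1$ near $0$. Put $\tau=a^{1/4}$ and $F_3=F_2*(\tau k(\tau\,\cdot))$, an entire function of type at most $\tau$. All moments of $k$ of positive order vanish, so Taylor's formula gives $\|F_2-F_3\|_{\mathbb R}=O(a^{-n})$.

We also have $|F_3^{(j)}(t)|\le A\tau^j(1+|t|)^p$ for all $j\ge1$, with $A$ independent of $j$. For $j\le p+1$ this follows from the growth of $F_2^{(j)}$. For larger $j$ it is Bernstein's inequality for the bounded function $F_3^{(p+1)}$. Thus $V_t(F_3)\le Ae^{\sqrt a}(1+|t|)^{2p}$, and
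$$R(F_3)\le\Psi(F_3)\le Ae^{\sqrt a}(d+s^{3/2})\le As^2e^{\sqrt a-a/2}.$$

The quantities $\sqrt R/s$, $\sqrt\Psi/s$ and $E_\lambda$ satisfy the triangle inequality in $F$ and are bounded by the uniform norm. Moreover $E_\lambda(F_3)=0$ for $\lambda\ge\tau$. Replacing $F$ by $F_1$ therefore changes each term of the theorem by $O(a^{-n})$. From now on, $F$ has compact support and $|F|\le1$.

$2^\circ$. *An entire window.* By Lemma 11, there is $c_1>0$ such that $L=c_1\sqrt a$ satisfies $2L\le M$ and
$$\big|U(z)-\omega_0|y|\big|\le\tfrac\epsilon4\omega_0|y|\qquad\text{for }|x|,|y|\le2L.\tag{7}$$
Put $N=4+8/c_1^2$ and
$$W(z)=\sqrt{N/2\pi}\int_{-L}^Le^{-N(z-t)^2/2}\,dt .$$
Then $0\le W\le1$ on $\mathbb R$, and $1-W\le2e^{-a}$ on the support of $F$. Also $|W(z)|\le e^{Ny^2/2}W(x)$, and $W(x)\le e^{-Nx^2/8}\le e^{-x^2/2-4a}$ for $|x|\ge2L$.

Since $\omega_0\asymp\sqrt a$, we can fix $c_2>0$ such that $y_1=c_2\sqrt a$ satisfies $y_1\le\min(L,\sqrt a)$, $Ny_1\le\epsilon\omega_0/2$ and $\omega_0y_1\le a$. For $|y|\le y_1$ we then have
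$$|W(z)|\le e^{\epsilon\omega_0|y|/4},\qquad\text{and}\qquad|W(z)|\le e^{-x^2/2-3a}\ \text{ if }|x|\ge2L.\tag{8}$$
These choices are uniform in $b\ge a$.

$3^\circ$. *Lower bound.* Take $h$ from Lemma 12 with $\eta=e^{-\sqrt a}$, and let $|y|\le y_1$.

- If $|x|\le2L$, then (7) and (8) give $|Wh|\le4\eta^{-1/2}e^{(1+\epsilon/2)\omega_0y_1}$.
- If $|x|\ge2L$, then $U\le a+x^2/2$ and (8) give $|Wh|\le4\eta^{-1/2}e^{-2a}$.

By Akhiezer's inequality (16), $E_{(1+\epsilon)\omega_0}(Wh)\le A\eta^{-1/2}e^{-\epsilon c_2a/2}$. On $[-2L,2L]$ we write $F-Wh=W(F-h)+(1-W)F$, and on the rest of $\mathbb R$ we use the second bound above. This gives $\|F-Wh\|_{\mathbb R}\le\sqrt{R(F)}/s+Ae^{-\sqrt a}$. The lower bound follows.

$4^\circ$. *Upper bound.* We first check that replacing $b$ by $\min(b,a^2)$ multiplies $\omega_0$ by $1+o(1)$. We may assume that $b>a^2$ and argue along subsequences. If $M^2/a\to\infty$, Theorem 5(ii) applies to both values of $b$. If $M^2/a$ is bounded, consider the number $\sigma$ of Theorem 5(iii). It equals $\omega_0$ for large enough $b$, so it is $O(\sqrt a)$ by Lemma 11. Then $2Mx_\sigma=O(a)\le a^2-a$, and both values of $\omega_0$ equal $\sigma$.

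As $\epsilon$ is arbitrary, we may therefore define $U$, $\omega_0$ and $D_\lambda$ with $\min(b,a^2)$. Theorem 1(ii) then gives
$$\sqrt{\Psi(F)}/s\le D_{1-\epsilon/4}(F)+Aa^6e^{-\epsilon a/32}.$$

Let $G$ be a real entire function of type at most $(1-\epsilon)\omega_0$ with $\|F-G\|_{\mathbb R}\le1$. Then $|G(z)|\le2e^{(1-\epsilon)\omega_0|y|}$ and $\|F-WG\|_{\mathbb R}\le\|F-G\|_{\mathbb R}+2e^{-a}$.

On $\{U<c_2a\}$ we have $|y|<y_1$, because $U\ge\sqrt a\,\rho$. On this set, (7) and (8) give $|WG|\le2e^{(1-\epsilon/2)U}$ for $|x|\le2L$, and $|WG|\le2$ for $|x|\ge2L$. Lemma 10(ii) with $\ell=\min(c_2,\frac12)a$ yields $D_{1-\epsilon/4}(WG)\le Ae^{-\epsilon\ell/4}$. Taking the infimum over $G$ completes the proof. ∎

### 4.5 Proof of Theorem 5

**Part (ii).** By (2), take $a=1$ and a sequence $(b_n,M_n)\to(\infty,\infty)$, with envelopes $U_n$. Put $Q_*=(1+|z|^2)/2$ and $\sigma_*^2=4/\pi$.

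$1^\circ$. *The limit function.* On the closed upper half-plane, define
$$U_*(z)=\operatorname{Im}\int_0^z\sqrt{w^2+\sigma_*^2}\,dw\qquad\text{if }y^2\le x^2+\sigma_*^2/2,$$
and $U_*=Q_*$ above this hyperbola. Below the hyperbola, write $\sqrt{z^2+\sigma_*^2}=g_1+ig_2$ with $g_1>0$. Then $\nabla U_*=(g_2,g_1)$, $g_1g_2=xy$, and
$$g_1^2-x^2y^2/g_1^2=x^2-y^2+\sigma_*^2\ge y^2-x^2 .$$
The left side increases with $g_1$. Hence $g_1\ge y$, and $(g_2,g_1)=(x,y)$ on the hyperbola.

It follows that $Q_*-U_*$ is nonincreasing in $y$ below the hyperbola and constant along it. Its value there is
$$\frac12+\frac{\sigma_*^2}4-\int_0^{\sigma_*/\sqrt2}\sqrt{\sigma_*^2-t^2}\,dt=\frac12-\frac{\pi\sigma_*^2}8=0 .$$
So $U_*$ is $C^1$ and subharmonic in the upper half-plane. It vanishes on $\mathbb R$, satisfies $0\le U_*\le Q_*$, and is harmonic where $U_*<Q_*$ and $y>0$.

$2^\circ$. *A common contact region.* Let $T_n=\min(M_n,\sqrt{(b_n-1)/3})$. On the strip $|x|\le T_n$, the obstacle of $U_n$ equals $Q_*$. We claim that
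$$U_n(z)=Q_*(z)\qquad\text{if }|x|\le T_n\text{ and }y^2\ge2+6x^2.\tag{9}$$
Given such a point $z_0$, consider the harmonic function
$$u=Q_*-\tfrac34(x-x_0)^2-\tfrac14(y-y_0)^2 .$$
Since $x^2-\frac32(x-x_0)^2\le3x_0^2$, we have $2u\le1+3x_0^2+y^2-\frac12(y-y_0)^2$. This is at most $b_n+y^2$ everywhere, and at most $0$ on $\mathbb R$. Thus $u\in\mathcal U$ and $u(z_0)=Q_*(z_0)$, which proves (9).

$3^\circ$. *Convergence.* Let $v_n=|U_n-U_*|$ for $y>0$ and $v_n=0$ for $y\le0$. This function is continuous on $|x|<T_n$. Near a point where it is positive, the smaller of $U_n$ and $U_*$ lies below $Q_*$ and is therefore harmonic. So $v_n$ is subharmonic on the strip.

The upper semicontinuous regularization $v$ of $\limsup v_n$ is then subharmonic on $\mathbb C$, with $0\le v\le Q_*$. By (9), it vanishes on $\{y<0\}$ and on $\{y^2>2+6x^2\}$.

Consider the sector $-\pi/36<\arg z<5\pi/12$ and its mirror image in the imaginary axis. Since $\arctan\sqrt6<5\pi/12$, $v$ is bounded outside these sectors. Their opening is less than $\pi/2$ and $v=O(|z|^2)$, so $v$ is bounded inside them by the Phragmén–Lindelöf principle. A bounded subharmonic function on $\mathbb C$ is constant, so $v=0$.

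Thus $U_n(iy)\to U_*(iy)$ for $y>0$. By Lemma 11, $U_n(iy)/y$ is within $O(y)$ of the corresponding $\omega_0$, uniformly in $n$. Since $U_*(iy)/y\to\sigma_*$ as $y\downarrow0$, part (ii) follows.

**Part (i).** The inequality $U\ge\sqrt a\,|y|$ gives $\kappa\ge1$. On the strip $0\le y\le\sqrt b$ we have $U\le b$, and $U=0$ on $\mathbb R$. Hence $U\le\sqrt b\,y$ there, and $\kappa\le b/a$. Finally $U$ is nondecreasing in $b$, so (ii) gives $\kappa\le4/\pi$.

**Part (iii).** The right side of (4) is continuous in $\sigma$, vanishes at $0$ and tends to infinity. So a solution exists. Put $q=M\sqrt{M^2+\sigma^2}>M^2$. The Cassini domain $\mathcal D=\{|z^2-M^2|<q\}$ is bounded by one smooth curve, contains $I$, and lies in $\{|z|<x_\sigma\}$. On $\overline{\mathcal D}\setminus I$, take the branch of
$$S(z)=M\sqrt{\frac{z^2+\sigma^2}{z^2-M^2}}$$
that is positive at $x_\sigma$. It exists because $\operatorname{Re}(z^2+\sigma^2)>0$ on $\overline{\mathcal D}$. We have
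$$(S^2-M^2)(z^2-M^2)=q^2 .\tag{10}$$
Thus $S^2=\bar z^2$ exactly on $\partial\mathcal D$, where $S=\bar z$ by continuity.

The boundary values of $S$ on $I$ are imaginary. Hence $U_0=\operatorname{Re}\int_M^zS$ is single valued, harmonic on $\mathcal D\setminus I$, and extends continuously by $0$ on $I$. By (10), the gradient of $(a+|z|^2)/2-U_0$ vanishes on $\partial\mathcal D$ and nowhere in $\mathcal D\setminus I$. This difference is zero on $\partial\mathcal D$ by (4) and positive on $I$, so it is nonnegative on $\mathcal D$. Also $U_0\ge0$ by the minimum principle.

Let $\Gamma(t)=(t-x_\sigma)_+^2-(t-x_\sigma-M/2)_+^2$, and extend $U_0$ outside $\mathcal D$ by $(a+|z|^2)/2-\Gamma(|x|)$. The extension is $C^1$ off $I$, and it is subharmonic because $\Gamma''\le2$. From $\Gamma(t)\ge\max\{0,\,M(t-x_\sigma)-M^2/4\}$ we get
$$|z|^2-\rho(z)^2-2\Gamma(|x|)\le2Mx_\sigma\le b-a .$$
So the extension belongs to $\mathcal U$, and $U\ge U_0$. The maximum principle on $\mathcal D\setminus I$ gives $U\le U_0$ there. Hence $\omega(t)=|S(t+i0)|$, as claimed. Every solution of (4) equals $\omega_0$ for large $b$, so the solution is unique. ∎

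## 5. Lemmas

The first lemma is classical (Bargmann, 1961). We write $\xi$ for a standard normal variable.

**Lemma 7.** *The map $h\mapsto\hat h$ is a bijection from $\mathcal H$ onto the real space $L^2(\mathcal N(0,1))$. For $t\in\mathbb R$, $\hat h(t+\xi)$ has mean $h(t)$ and variance $V_t(h)\in[0,\infty]$. Moreover*
$$|h(z)-h(t)|^2\le V_t(h)\,e^{|z-t|^2},\tag{11}$$
$$h(t)^2+V_t(h)=\frac1\pi\int_{\mathbb C}|h(z)|^2e^{-|z-t|^2}\,dx\,dy .\tag{12}$$

**Proof.** The $H_k/\sqrt{k!}$ form an orthonormal basis, and $e^{t\xi-t^2/2}=\sum_kt^kH_k(\xi)/k!$. This gives the bijection, the mean, and the variance at $t=0$.

The function $\hat h(t+\cdot)$ has mean function $h(t+\cdot)$. By completeness of the Gaussian location family, it is square integrable if and only if $h(t+\cdot)\in\mathcal H$. So the case $t=0$ gives the variance in general. Finally, (11) is the Cauchy–Schwarz inequality for the Taylor series at $t$, and (12) follows by integrating this series in polar coordinates. ∎

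The next lemma extracts from an arbitrary estimator an additive one with almost the same bias. All our lower bounds rest on it.

**Lemma 8.** *Assume that $R=R(F)<\infty$, and let $0<\eta<1$. There is $h\in\mathcal H$ such that*
$$s\|F-h\|_I\le\frac{\sqrt R}{1-\eta},\qquad(d-s+1)V_0(h)\le R,\qquad s\sup_{t\in I}V_t(h)\le\frac R\eta .$$

**Proof.** Let $R'>R$, and let $T$ have maximal risk at most $R'$. After averaging over permutations, we may assume that $T$ is symmetric. Fix a finite set $J\subset I$. For a probability $\pi$ on $J$, draw $\theta_2,\dots,\theta_s$ independently from $\pi$, set $\theta_i=0$ for $i>s$, and define
$$g_\pi(u)=\mathbf E\,T(u,Y_2,\dots,Y_d),\qquad h_\pi(t)=\mathbf E\,g_\pi(t+\xi).$$
By Jensen's inequality and Lemma 7, $h_\pi\in\mathcal H$ and $V_t(h_\pi)<\infty$ for $t\in I$.

$1^\circ$. *Variance.* For every $\theta\in\Theta$, Hájek's projection inequality gives
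$$\sum_{i=1}^d\mathbf{Var}_\theta\,\mathbf E_\theta(T\mid Y_i)\le\mathbf{Var}_\theta T\le R'.$$
We average it twice, using the symmetry of $T$ and the convexity of the variance. First draw $s-1$ coordinates from $\pi$, set the others to zero, and keep the terms of the null coordinates. Then draw $s$ coordinates from $\pi$, set the others to zero, and keep the terms of the drawn coordinates. We obtain
$$(d-s+1)V_0(h_\pi)\le R',\qquad s\int V_t(h_\pi)\,\pi(dt)\le R'.\tag{13}$$

$2^\circ$. *Bias.* Let $\mathcal B(\pi)$ be the average of $\mathbf E_\theta T-\mathbf F(\theta)$ under the second of these priors, so that $|\mathcal B(\pi)|\le\sqrt{R'}$. Given probabilities $\mu,\nu_0,\nu_1$ on $J$, put
$$\pi_\tau=\eta\mu+(1-\eta)\big((1-\tau)\nu_0+\tau\nu_1\big),\qquad0\le\tau\le1 .$$
By symmetry, and because $\nu_1-\nu_0$ has total mass zero,
$$\frac d{d\tau}\mathcal B(\pi_\tau)=s(1-\eta)\int(h_{\pi_\tau}-F)\,d(\nu_1-\nu_0).$$
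By the mean value theorem, this derivative is at most $2\sqrt{R'}$ for some $\tau$. In view of (13) and $\pi_\tau\ge\eta\mu$, the function $h=h_{\pi_\tau}-h_{\pi_\tau}(0)$ satisfies
$$\int(h-F)\,d(\nu_1-\nu_0)\le\frac{2\sqrt{R'}}{s(1-\eta)},\qquad\int V_t(h)\,\mu(dt)\le\frac{R'}{s\eta}.\tag{14}$$
It belongs to the convex set $\mathcal C$ of those $h\in\mathcal H$ with $h(0)=0$, $(d-s+1)V_0(h)\le R'$ and $V_t(h)<\infty$ on $J$.

$3^\circ$. *Separation.* Consider the finitely many convex functions on $\mathcal C$ given by
$$(h-F)(t)-(h-F)(t')-\frac{2\sqrt{R'}}{s(1-\eta)},\qquad V_t(h)-\frac{R'}{s\eta},\qquad t,t'\in J.$$
By (14), every convex combination of them is nonpositive at some point of $\mathcal C$. Hence, for each $\alpha>0$, some $h\in\mathcal C$ makes all of them smaller than $\alpha$. Otherwise the separation theorem would give a convex combination that is at least $\alpha$ throughout $\mathcal C$.

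By (11), the set $\{h:h(0)=0,\ V_0(h)\le R+1\}$ is compact for locally uniform convergence, and each $V_t$ is lower semicontinuous. The finite intersection property lets us take all finite $J$, $\alpha\downarrow0$ and $R'\downarrow R$ at once. We obtain $h$ that satisfies both variance bounds and for which $h-F$ has oscillation at most $2\sqrt R/(s(1-\eta))$ on $I$. Adding a constant to $h$ finishes the proof. ∎

The facts from potential theory used next can be found in Ransford (1995, Chapters 2–4).

**Lemma 9.** *(i) The function $U$ is continuous and belongs to $\mathcal U$. It satisfies $U\ge\sqrt a\,\rho$ and is harmonic on $\{U<Q\}\setminus I$. With $r=\min(M,1)$,*
$$U(z)\le\tfrac2\pi(b+1)\sqrt{|z-t|/r}\qquad\text{for }t\in I,\ |z-t|\le r.\tag{15}$$

*(ii) Let $\Omega$ be the component of $\{U<a/2\}$ containing $I$. There is a holomorphic map $\chi$ from the strip $|\operatorname{Im}w|<a/2$ onto $\Omega$ with $U(\chi(w))=|\operatorname{Im}w|$. If $M=\infty$, it is conformal and its inverse extends $\varphi$. If $M<\infty$, then $\psi$ extends to a conformal map from $\Omega$ onto an ellipse with foci $\pm1$, and $\chi(w)=\psi^{-1}(\sin(w/K))$.*

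**Proof.** (i) The function $\sqrt a\,\rho$ is convex and at most $(a+\rho^2)/2\le Q$. So it belongs to $\mathcal U$.

For $t\in I$, the set $I$ contains a radius of $B(t,r)$, and $Q\le(b+1)/2$ on this disc. In the disc slit along that radius, the harmonic measure of the circle is at most $\frac4\pi\arctan\sqrt{|z-t|/r}$. Hence every $u\in\mathcal U$ satisfies (15). The upper semicontinuous regularization of $U$ is subharmonic, and by (15) it belongs to $\mathcal U$. It is therefore equal to $U$.

Poisson modification in small discs shows that $U$ is harmonic on the open set $\{U<Q\}\setminus I$. Its Riesz measure is thus supported by the disjoint closed sets $I$ and $\{U=Q\}$, and its restriction to each of them is continuous. The continuity principle (Ransford, Theorem 3.1.3) says that a logarithmic potential is continuous if its restriction to the support of its measure is. Applied locally, it shows that $U$ is continuous.

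(ii) The domain $\Omega$ lies in $\{\rho<\sqrt a/2\}$ and is symmetric about both axes. It is simply connected by the maximum principle. Since $Q\ge a/2$, $U$ is harmonic on $\Omega\setminus I$. It equals $0$ on $I$ and $a/2$ on $\partial\Omega$.

Suppose that $M<\infty$. By symmetry, the Riemann map from $\Omega$ to the unit disc, normalized at $0$, sends $I$ onto a segment $[-k,k]$. The same holds for the ellipse $\mathcal E_\tau=\{\sin w:|\operatorname{Im}w|<\tau\}$ and the segment $[-1,1]$. The corresponding value $k(\tau)$ is continuous and passes from $1$ to $0$ as $\tau$ runs over $(0,\infty)$. So for some $\tau$ there is an odd conformal map $\psi_1:\Omega\to\mathcal E_\tau$ that sends $I$ increasingly onto $[-1,1]$. Put $K_1=a/(2\tau)$ and $\chi(w)=\psi_1^{-1}(\sin(w/K_1))$. Uniqueness in the Dirichlet problem on $\mathcal E_\tau\setminus[-1,1]$ gives $U\circ\chi=|\operatorname{Im}w|$.

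Suppose that $M=\infty$. Let $\chi$ be the conformal map from the strip onto $\Omega$ with $\chi(0)=0$ and $\chi'(0)>0$. By symmetry it maps $\mathbb R$ onto $\mathbb R$. Its imaginary part is bounded, so it has finite nontangential boundary limits almost everywhere, and these lie on $\partial\Omega$. On the upper half of the strip, $U\circ\chi$ is therefore bounded and harmonic, with boundary values $0$ below and $a/2$ almost everywhere above. Hence it equals $\operatorname{Im}w$.

In both cases, differentiation gives $\omega(\chi(w))\chi'(w)=1$ for real $w$, with $|w|<\pi K_1/2$ if $M<\infty$. Thus $\varphi(\chi(w))=w$ for these $w$. For $M<\infty$ this yields $K=K_1$ and $\psi=\psi_1$. ∎

We now recall a theorem of Akhiezer (1956, Sections 94–95). If $f$ is holomorphic on $|\operatorname{Im}w|<\ell$, real on $\mathbb R$ and bounded by $1$, then
$$E_\lambda(f)\le\tfrac8\pi e^{-\lambda\ell}.\tag{16}$$
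If $f$ has the same properties on the ellipse $\mathcal E_\tau$, its uniform distance on $[-1,1]$ to the polynomials of degree less than $n$ is at most $\frac8\pi e^{-n\tau}$.

**Lemma 10.** *(i) Every $G\in\mathcal G_\lambda$ extends holomorphically to $\Omega$, with $|G|\le\|G\|_I\,e^{\lambda U}$.*

*(ii) Let $0<\ell\le a/2$. If $h$ is holomorphic on $\Omega$ and real on $I$, then*
$$D_\lambda(h)\le\tfrac8\pi e^{-\lambda\ell}\sup_{\Omega\cap\{U<\ell\}}|h| .$$

**Proof.** The extension in (i) is given by Lemma 9(ii). The function $G\circ\chi$ extends to an entire function of type at most $\lambda$, bounded by $\|G\|_I$ on $\mathbb R$. It is therefore bounded by $\|G\|_Ie^{\lambda|\operatorname{Im}w|}$.

For (ii) with $M=\infty$, apply (16) to $h\circ\chi$. With $M<\infty$, apply the polynomial version to $h\circ\psi^{-1}$, taking $\tau=\ell/K$ and $n=\lfloor\lambda K\rfloor+1$. ∎

**Lemma 11.** *Let $M\ge m\sqrt a$ with $m>0$. There are $c_m,C_m>0$, depending only on $m$, such that $\sqrt a\le\omega_0\le C_m\sqrt a$ and*
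$$\big|U(z)-\omega_0|y|\big|\le C_m|y||z|\qquad\text{for }|z|\le c_m\sqrt a .$$

**Proof.** By (2), assume that $a=1$, and take $m\le1$. On $B(0,m)$ we have $U\le1$, and $U$ vanishes on the real diameter. Comparison with the harmonic measure of a half-disc gives $U\le C_m|y|$ on $B(0,m/2)$. So $U<1/2$ on a disc whose radius depends only on $m$.

In the upper half of that disc $U$ is harmonic, and its odd extension is harmonic and bounded by $1$ on the whole disc. Interior estimates for its first two derivatives give the upper bounds. The lower bound on $\omega_0$ follows from $U\ge\sqrt a\,\rho$. ∎

**Lemma 12.** *Assume that $s^2>d$, $\|F\|_I\le1$ and $0<\eta\le1/2$. There is $h\in\mathcal H$ such that*
$$\|F-h\|_I\le\frac{\sqrt{R(F)}}s+2\eta,\qquad|h|\le4\eta^{-1/2}e^U\ \text{ on }\mathbb C.$$

**Proof.** Taking $h=0$ in (3) shows that $R(F)\le s^2$. The function $h$ of Lemma 8 then satisfies the first bound, together with
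$$\|h\|_I\le3,\qquad V_0(h)\le2e^a/\eta,\qquad\sup_{t\in I}V_t(h)\le e^b/\eta .$$
Apply (11) at $t=0$ and at the point of $I$ nearest to $z$. This gives
$$|h|\le3+\sqrt{2/\eta}\,e^Q\le4\eta^{-1/2}e^Q .$$
Unless $h=0$, the function $\log(\sqrt\eta\,|h|/4)$ therefore belongs to $\mathcal U$, and so it is at most $U$. ∎
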